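# Stability of Nonlinear Stochastic Programs — With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a two-stage stochastic program changes when its probability measure is replaced. Pichler and Tomasgard bound this change in terms of the Wasserstein distance. They assume that the costs are uniformly Hölder continuous in the scenario, that the feasible sets do not depend on the scenario, and that the risk functional is a supremum of distortion risk functionals.

This note gives a short, self-contained proof of their bound, with the same constant and for all exponents. The proof adapts a device of Crandall and Tartar and rests on the fact that quantiles respect order, shifts and means. It needs no optimal transport plan, no dual representation and no convexity of the risk functional.

**Keywords:** Stochastic optimization, stability, risk measures, quantiles, Wasserstein distance

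**Classification:** 90C15, 90C31, 60E15

## 1 Introduction

A stochastic program is rarely solved for the distribution it is meant to describe. A sample or a small set of scenarios usually takes its place, and the resulting error has to be controlled. This note considers the *two-stage* problem

$$
v(P):=\inf_{y\in Y}\mathcal R_P\Big(\inf_{z\in Z(y)}c(y,\xi,z)\Big), \tag{1}
$$

where $y$ is chosen before the scenario $\xi\sim P$ is observed and $z$ is chosen afterwards. The risk functional $\mathcal R$ is a supremum of weighted averages of quantiles.

For costs $c$ which are uniformly Hölder continuous in $\xi$, Pichler and Tomasgard [14, Theorem 5] bound $|v(P)-v(\tilde P)|$ explicitly by a Wasserstein distance of $P$ and $\tilde P$. The difficulty is that the distance compares outcomes matched by a *coupling*, whereas the risk functional compares outcomes matched by their *rank*. For the expectation the matching is irrelevant, and it suffices to integrate against the coupling (cf. Peyrousset and Tran [11]). For general risk functionals the literature offers three routes.

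(i) *Optimal transport on the line.* The proof in [14] passes to image measures on $\mathbb R$. It then invokes the optimality of the monotone coupling from Ambrosio et al. [1, Theorem 6.0.2].

(ii) *Duality.* The risk functional is represented as a supremum of linear functionals, and each of them is estimated along a coupling (cf. Pichler [12], Ernst et al. [6, Theorem 4.13] and Kuhn et al. [8, Theorem 8.14]). Bonalli et al. [2, Lemma 3.3] give a version based on the gluing lemma. The estimate is short, but the representation has to be derived from the quantile definition first. This is done by the Hardy–Littlewood inequality and a comonotone coupling in [13, Proposition 14], and by optimal transport in [2, Proposition 2.3].

(iii) *Subadditivity.* The difference of two risks is bounded by the risk of the absolute difference (cf. [13, Proposition 6 and Theorem 11]). Here the work lies in subadditivity, which is itself a theorem for functionals defined by quantiles. It follows from (ii), or by proving it for the Average Value-at-Risk (cf. Embrechts and Wang [5]) and representing the other distortion functionals as mixtures.

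This note does without these preparations. If two random variables are *ordered*, then their mean distance is the same whether they are matched by the coupling or by rank. A single auxiliary random variable reduces the theorem to this case.

The underlying idea is classical. Crandall and Tartar [4] show that an order preserving map is nonexpansive in $L^1$ if it preserves integrals, and in $L^\infty$ if it commutes with adding constants. Rearrangements are among their examples. The passage from the functions $(x-t)_+$ to other convex functions goes back to Hardy et al. [7], and Brezis and Strauss [3] employ it for order preserving contractions. The contribution here is to assemble these ideas into a direct proof of the stability theorem. No result from the works cited is used in the proof.

**Outline of the paper.** Section 2 fixes the notation and proves the bound, Theorem 3. Section 3 compares the argument with the original one.

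## 2 Changing the probability measure

Throughout, $P$ and $\tilde P$ are Borel probability measures on a metric space $(\Xi,d)$. We write $x_+:=\max\{x,0\}$ and set $0\cdot\infty:=0$.

### 2.1 Wasserstein distance

**Definition 1** (Wasserstein distance)**.** A *coupling* of $P$ and $\tilde P$ is a Borel probability measure $\pi$ on $\Xi\times\Xi$ with first marginal $P$ and second marginal $\tilde P$. For $0<r\le\infty$ set

$$
\mathsf d_r(P,\tilde P):=\inf_\pi\|d\|_{L^r(\pi)},
$$

where $\pi$ runs through all couplings.

The triangle inequality for $\mathsf d_r$ is not needed, so orders $r<1$ are admitted. For $0<\beta\le 1$ and $1\le p\le\infty$ the definition reads

$$
\mathsf d_{\beta p}(P,\tilde P)^\beta=\inf_\pi\big\|d^\beta\big\|_{L^p(\pi)}. \tag{2}
$$

### 2.2 Quantiles and risk functionals

A real random variable $V$ with distribution function $F_V$ has the quantile function

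$$
F_V^{-1}(u):=\inf\{s: F_V(s)\ge u\},\qquad 0<u<1.
$$

Clearly $F_{V-t}^{-1}=F_V^{-1}-t$ for constants $t$. As $F_V$ is right-continuous, $F_V^{-1}(u)\le s$ is equivalent to $u\le F_V(s)$. Hence $F_V^{-1}$, regarded as a random variable on $(0,1)$ with Lebesgue measure, has the same distribution as $V$.

As in [14], the risk functional in (1) is

$$
\mathcal R_P(V):=\sup_{\sigma\in\mathcal S}\int_0^1\sigma(u)\,F_{V;P}^{-1}(u)\,\mathrm du, \tag{3}
$$

where $F_{V;P}^{-1}$ is the quantile function under $P$. The nonempty set $\mathcal S$ consists of *distortion functions*, that is, nondecreasing functions $\sigma\colon[0,1)\to[0,\infty)$ with integral $1$.

The following lemma covers the ordered case. For integrable variables its identity is just the formula $\mathbb E\,V=\int_0^1F_V^{-1}(u)\,\mathrm du$, applied twice.

**Lemma 2.** *Let $V\le W$ be real random variables on a space with probability measure $\pi$. Then $F_V^{-1}\le F_W^{-1}$ and*

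$$
\int_0^1\big(F_W^{-1}-F_V^{-1}\big)\,\mathrm du=\mathbb E\,(W-V)\in[0,\infty].
$$

*Proof.* The first claim follows from $F_V\ge F_W$. By Tonelli's theorem,

$$
\mathbb E\,(W-V)=\int_{\mathbb R}\pi(V\le s<W)\,\mathrm ds=\int_{\mathbb R}\big(F_V(s)-F_W(s)\big)\,\mathrm ds.
$$

The same computation applies to the ordered pair $F_V^{-1}\le F_W^{-1}$ on $(0,1)$, which has the same two distribution functions. □

### 2.3 Continuity of the optimal value

Let $Y$ and $Z(y)$, $y\in Y$, be arbitrary nonempty sets, let $c$ be real valued, and denote the recourse function by

$$
Q(y,\xi):=\inf_{z\in Z(y)}c(y,\xi,z).
$$

We call problem (1) *well defined* for $P$ if, for every $y$, the function $Q(y,\cdot)$ is a real random variable whose integrals in (3) exist in $[-\infty,\infty]$. This only says that (1) has a meaning, and it is implicit in [14].

**Theorem 3** (Stability of problem (1); Pichler and Tomasgard [14, Theorem 5])**.** *Let problem (1) be well defined for $P$ and $\tilde P$. Suppose that, for some $0\le L<\infty$ and $0<\beta\le1$,*

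$$
c(y,\xi,z)\le c(y,\tilde\xi,z)+L\cdot d(\xi,\tilde\xi)^\beta \tag{4}
$$

*for all $y\in Y$, $z\in Z(y)$ and $\xi,\tilde\xi\in\Xi$. Then*

$$
\big|v(P)-v(\tilde P)\big|\le K:=L\cdot\mathsf d_{\beta p}(P,\tilde P)^\beta\cdot\sup_{\sigma\in\mathcal S}\|\sigma\|_q \tag{5}
$$

*for all $p,q\in[1,\infty]$ with $\frac1p+\frac1q=1$.*

*Remark 4.* The statement in [14] is the case $Z(y)=Z$ and $L=\|c\|_\beta$. Infinite optimal values are admitted. For $K<\infty$, (5) stands for the two inequalities $v(P)\le v(\tilde P)+K$ and $v(\tilde P)\le v(P)+K$. For $K=\infty$ nothing is asserted.

*Proof of Theorem 3.* Fix $y$ and write $Q(\xi):=Q(y,\xi)$ and $D:=L\cdot d(\xi,\tilde\xi)^\beta$. Taking the infimum over $z$ in (4) gives

$$
Q(\xi)\le Q(\tilde\xi)+D. \tag{6}
$$

Let $f$ and $g$ be the quantile functions of $Q$ under $P$ and $\tilde P$, respectively. Under any coupling $\pi$ they are the quantile functions of $Q(\xi)$ and $Q(\tilde\xi)$.

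For $t\ge0$ consider the random variable

$$
W:=Q(\tilde\xi)+(D-t)_+
$$

on $(\Xi\times\Xi,\pi)$, and let $h$ be its quantile function. We have $W\ge Q(\tilde\xi)$ and, by (6), $W\ge Q(\xi)-t$. Lemma 2 thus gives $h\ge g$, $h\ge f-t$ and

$$
\int_0^1(f-g-t)_+\,\mathrm du\;\le\;\int_0^1(h-g)\,\mathrm du\;=\;\mathbb E_\pi(D-t)_+. \tag{7}
$$

It follows that

$$
\|(f-g)_+\|_p\le\|D\|_{L^p(\pi)}. \tag{8}
$$

Indeed, for $p=1$ take $t=0$. For $p=\infty$ take $t=\|D\|_{L^\infty(\pi)}$, which we may assume finite. For $1<p<\infty$ integrate (7) against $p(p-1)\,t^{p-2}\,\mathrm dt$, using Tonelli's theorem and the identity $(x_+)^p=p(p-1)\int_0^\infty(x-t)_+\,t^{p-2}\,\mathrm dt$.

The left side of (8) does not depend on $\pi$, so by (2) it is at most $L\cdot\mathsf d_{\beta p}(P,\tilde P)^\beta$. As $f\le g+(f-g)_+$, Hölder's inequality yields

$$
\int_0^1\sigma f\,\mathrm du\le\int_0^1\sigma g\,\mathrm du+K\qquad(\sigma\in\mathcal S).
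$$

Taking the supremum over $\sigma$ and then the infimum over $y$ gives $v(P)\le v(\tilde P)+K$. The other inequality holds by symmetry. □

*Remark 5* (The recourse function)*.* Inequality (6) holds even if $Q$ takes infinite values. It shows that $Q(y,\cdot)$ is either real valued and continuous, hence measurable, or identically $-\infty$. If the latter occurs for some $y$, then $v(P)=v(\tilde P)=-\infty$ under the convention $\mathcal R(-\infty)=-\infty$. The inequalities in Remark 4 remain valid in this case.

*Remark 6* (Constraints)*.* No infimum has to be attained, and the decisions in both stages may be discrete. As in [14, Theorem 5], however, the feasible sets must not depend on $\xi$. To see this, take $\Xi=\mathbb R$ and $c(y,\xi,z)=z$, and impose $z=1$ for $\xi>0$ and $z=0$ otherwise. Then (4) holds with $L=0$, but the point measures satisfy $v(\delta_\varepsilon)-v(\delta_0)=1$ for every $\varepsilon>0$.

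## 3 Summary

The stability bound (5) for uniformly Hölder continuous costs and scenario-independent constraints follows from the single estimate (7), together with Tonelli's theorem and Hölder's inequality.

The final use of Hölder's inequality is the same as in [14]. Estimate (7) and its integration in $t$ replace both the lemma on image measures [14, Lemma 2] and the transport theorem [1, Theorem 6.0.2]. The intermediate inequality (8) is a one-sided form of the classical nonexpansivity of rearrangements (cf. Lorentz [10], Lieb and Loss [9, Theorem 3.5]), and it is proved in full above. Because all estimates are one-sided, they pass directly through the three optimizations, so [14, Lemma 21] and the selection of $\varepsilon$-optimal elements are not needed either.

In contrast to the routes by duality and subadditivity, the proof works with definition (3) as it stands. The only properties of a distortion function it uses are measurability and $\sigma\ge0$. Atoms require no separate treatment, so discrete scenario distributions are covered by the same lines.
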